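# SEMICONTINUITY OF A PURE INTEGER PROGRAM AT A RATIONAL VALUE OF A MATRIX PARAMETER: UPPER IS DECIDABLE, LOWER IS NOT

Claude

*Autonomous unpublished manuscript*

Let $z(\theta)$ be the optimal value of a pure integer program with integer data, possibly unbounded variables, and constraint matrix $F+\theta G$, where $\theta$ is real. We ask whether arbitrarily small changes in $\theta$, from a rational value at which $z$ is finite, can raise the optimal value, and whether they can lower it. The first question is shown to be decidable, by means of a local-global principle. The second is undecidable, even for programs of a fixed size. The supremum of $z$ over a closed interval with rational endpoints is computable, provided that no set of constraint and objective rows loses rank at an irrational point of the interval. An algorithm without this proviso would make Roth's theorem effective. The infimum is not computable even with the proviso.

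*Key words:* Sensitivity Analysis, Parametric Programming, Integer Program, Decidability, Local-Global Principle.

## 1. Introduction

We study the parametric integer program

$$IP(\theta):\qquad z(\theta)=\sup\{c\cdot x \mid (F+\theta G)x\le b,\ x\in\mathbb Z^n\},$$

where $F,G,b,c$ have integer entries, $F$ and $G$ are $m\times n$, and $\theta$ is real. Sign restrictions and equations are included among the inequalities. As usual, $z(\theta)=-\infty$ if the program is infeasible. Programs of this form occur when several ratios of integer activity levels are subject to a common limit $\theta$, as in averaging and blending constraints.

For continuous variables, Freund [8] obtained the Taylor series of $z$ at all but finitely many points where $z$ is finite. He also gave a finite test of whether an optimal basis remains optimal on either side of a given $\bar\theta$. Both results use the fact that there are finitely many bases. Nothing similar is available for $IP(\theta)$. For example,

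$$\sup\{-x_1\mid x_2=\theta x_1,\ x_1\ge1,\ x\in\mathbb Z^2\}$$

equals $-q$ at each reduced fraction $\theta=p/q$, and $-\infty$ at each irrational $\theta$. One may still ask for a finite test of whether $z$ changes near $\bar\theta$. Finite values of $z$ are integers. Thus, if $z(\bar\theta)$ is finite, upper semicontinuity at $\bar\theta$ means that small changes bring no gain, and lower semicontinuity means that they bring no loss.

When the parameter occurs only in the right-hand side, such questions can be answered. Kannan [12] showed that feasibility for all values of the parameter can be tested in polynomial time for fixed $n$; see also Eisenbrand and Shmonin [7]. When it occurs in the matrix, Derval et al. [6] compute bounds on $z$ over a range. Boveroux et al. [3] show that, for linear programs, the threshold problems for the best and worst values over a range are NP-complete.

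The closest earlier results concern an *integer* parameter in the matrix. Calegari and Walker [4], Shen [19], and Bogart, Goodrick and Woods [2] establish eventually quasi-polynomial behavior. Mansutti and Starchak [15] give a quantifier elimination procedure, and determine the complexity of feasibility for some value and for all values of the parameter. Both problems are decidable. These results cover the points $\bar\theta+1/t$ with $t$ an integer, but not a real neighborhood of $\bar\theta$. On the negative side, undecidability is known for general quadratic constraints (Jeroslow [11]). It is also known for sentences with several quantifier alternations and a fixed non-quadratic irrational multiplier (Hieronymi, Nguyen and Pak [10]).

For a real parameter, gains and losses turn out to behave differently. In Section 2 we decide upper semicontinuity at any rational $\bar\theta$ where $z$ is finite. If arbitrarily small changes bring a gain, then a polynomial family of integer solutions exhibits it. In Section 3 we compute the supremum of $z$ over a range, under a rank condition at its irrational points, and relate that condition to Roth's theorem. In Section 4 we prove that lower semicontinuity, continuity, and feasibility for all $\theta$ are undecidable for certain fixed $m$ and $n$. Thus there is no general counterpart for $IP(\theta)$ of Freund's test or of Kannan's algorithm. We give no running time bounds for the algorithms of Sections 2 and 3.

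## 2. Postoptimal analysis of gains near a rational point

A *system* is a finite list of inequalities

$$s_i(t,x)=t\,v_i(x)-u_i(x)\ge0,$$

where $t$ is a real parameter and $u_i,v_i$ are affine functions with rational coefficients. We call the $s_i$ *slacks*. Let $U_i,V_i$ be the linear parts of $u_i,v_i$, and put $A(t)=tV-U$, so that $s(t,x)=A(t)x+s(t,0)$. Subscripts on matrices select rows. Let $P(t)$ be the polyhedron of real solutions. The system is *solvable at $t$* if $P(t)$ contains an integer point.

For a fixed integer vector $x$, the set $\{t\mid x\in P(t)\}$ is a closed interval whose finite endpoints are rational. Hence an integer solution at an irrational $t$ remains a solution in a neighborhood of $t$.

We can compute a partition of the real line into finitely many algebraic points and open intervals with the following property. On each interval, either $P(t)$ is always empty, or

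$$P(t)=\operatorname{conv}\{\xi^j(t)\}+\operatorname{cone}\{r^j(t)\}. \tag{1}$$

Here the $\xi^j$ are finitely many vectors over $\mathbb Q(t)$, and the $r^j$ are finitely many vectors over $\mathbb Q[t]$. Moreover, each function $s_i(t,\xi^j(t))$ and $A_i(t)r^j(t)$ is either identically zero or positive throughout the interval.

Indeed, Cramer's rule supplies finitely many candidate generators [18, Chapter 8]. We cut the line at the real zeros of all the nonzero polynomials involved, as in [8, Lemma 1]. For the $\xi^j$ we take the points of least Euclidean norm in the minimal faces. They have the form

$$\xi(t)=-A_\beta(t)^T\big(A_\beta(t)A_\beta(t)^T\big)^{-1}s_\beta(t,0), \tag{2}$$

where $\beta$ is an independent set of rows.

The result of this section is the following.

**Theorem 1.** *Let $\bar\theta$ be rational, let $\gamma$ be an integer, and put $\bar z=\limsup_{\theta\downarrow\bar\theta}z(\theta)$, taken over $\theta>\bar\theta$.*

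*(i) From $F,G,b,c,\bar\theta,\gamma$ one can compute $\max\{\bar z,\gamma\}\in\mathbb Z\cup\{+\infty\}$, and a rational $\varepsilon>0$ such that $z(\theta)\le\max\{\bar z,\gamma\}$ for $\bar\theta<\theta\le\bar\theta+\varepsilon$.*

*(ii) If $\bar z>\gamma$, there are a rational $\phi$, a positive integer $M$, and a vector $x(t)\in\mathbb Q[t]^n$ with $c\cdot x(t)\to\bar z$ as $t\to\infty$, such that for all large integers $\nu$ the point $x(\phi+M\nu)$ is integral and feasible at*

$$\theta=\bar\theta+\frac1{\phi+M\nu}.$$

Replacing $(G,\bar\theta)$ by $(-G,-\bar\theta)$ gives the corresponding result on the left. Taking $\gamma=z(\bar\theta)$, when this is finite, decides upper semicontinuity.

The shift $\phi$ need not be an integer. If we maximize $x_1$ subject to $0\le x_1\le1$ and $2x_1=\theta(2x_2+x_1)$, then $z(0)=0$, and $z(\theta)=1$ exactly when $1/\theta\in\frac12+\mathbb Z$.

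The proof first branches on every linear form that stays bounded. Once none is left, only the inequalities with bounded slacks matter (Lemma 2). Their solvability is decided by finitely many integer programs or by conditions at finitely many primes (Lemma 1). We write $\mathbb Q_p$ and $\mathbb Z_p$ for the $p$-adic numbers and integers.

**Lemma 1.** *Let $s=(s_0,\dots,s_h)$ be slacks such that $v_0=1$ and $V_1,\dots,V_h$ are linearly independent. Assume one of the following:*

*(A) the rows $A_0(t),\dots,A_h(t)$ are independent for every complex $t$;*

*(B) $u_0=0$, and the rows $A_1(t),\dots,A_h(t)$ are independent for every complex $t$.*

*Let $S\subset\mathbb R^{h+1}$ be a rational polyhedron, and let $J$ be an open interval with algebraic or infinite endpoints. Then one can decide whether some $(\phi,X)\in\mathbb Q\times\mathbb Z^n$ satisfies $s(\phi,X)\in S$ and $s_0(\phi,X)\in J$.*

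**Proof.** Let $K=\{0,\dots,h\}$ in case (A), and $K=\{1,\dots,h\}$ in case (B). The maximal minors of $A_K(t)$ have no common complex zero, so they generate the unit ideal of $\mathbb Q[t]$. We can therefore compute a polynomial right inverse $C(t)$ of $A_K(t)$. Over any extension field of $\mathbb Q$, the vector

$$X'=X+C(\phi)\big(\sigma-s(\phi,X)\big)_K \tag{3}$$

satisfies $s(\phi,X')=\sigma$. In case (B) it is understood, here and below, that $\phi=\sigma_0$.

We may assume that some $\sigma\in S$ has $\sigma_0\in J$, since otherwise the answer is no.

Suppose first that $\sigma_0$ is constant on $S$. In case (B) this fixes $\phi$, and one integer program remains. In case (A), $\phi=\sigma_0+u_0(X)$ lies in $D^{-1}\mathbb Z$ for a computable integer $D$. Let $(\phi,X)$ be a solution, and let $\phi'=\phi+M\nu$ with $M,\nu$ integers. By (3),

$$X'=X-M\nu\,C(\phi')v(X)$$

has the same slacks at $\phi'$ as $X$ has at $\phi$. Choose $M>0$ to clear the denominators of $C(\phi')v(X)$ for all $\phi'\in D^{-1}\mathbb Z$ and $X\in\mathbb Z^n$. Then $X'$ is integral. It suffices to solve one integer program for each $\phi\in D^{-1}\mathbb Z\cap[0,M)$.

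Now suppose that $\sigma_0$ is not constant on $S$. Parameterize the affine hull of $S$ bijectively by a rational affine map $\sigma(\tau)$, $\tau\in\mathbb R^g$, with $\sigma_0(\tau)=\tau_1$. Let $H$ be a rational right inverse of the matrix with rows $V_1,\dots,V_h$. Let $\Pi$ be the set of primes dividing a denominator of a coefficient of $s$, $C$, $H$ or $\sigma(\cdot)$. We claim that a solution exists if and only if, for every $p\in\Pi$, the equation

$$s(\phi_p,X_p)=\sigma(\tau_p),\qquad (\phi_p,X_p,\tau_p)\in\mathbb Q_p\times\mathbb Z_p^n\times\mathbb Q_p^g, \tag{4}$$

has a solution. The first-order theory of the valued field $\mathbb Q_p$ is decidable [5], so the claim proves the lemma.

Necessity is clear. For sufficiency, we construct rational $\tau$ and $\phi$ for which the linear equations

$$s(\phi,X)=\sigma(\tau) \tag{5}$$

have a solution in $\mathbb Z_p^n$ for every prime $p$. For $p\in\Pi$, formula (3) with $X=X_p$ provides one whenever $(\phi,\tau)$ is sufficiently close $p$-adically to $(\phi_p,\tau_p)$.

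By the Chinese remainder theorem, there is a rational $\tau'$ that is as close as required to every $\tau_p$, $p\in\Pi$, and is integral at all other primes. Fix a prime $q\notin\Pi$, and consider the points

$$\tau=\tau'+Mq^{-e}y,\qquad e\ge1,\quad y\in\mathbb Z^g,\quad q\nmid y_1,$$

where $M$ is a fixed high power of the product of the primes in $\Pi$. These points remain close to the $\tau_p$, and they are dense in $\mathbb R^g$. The conditions $\sigma(\tau)\in\operatorname{relint}S$ and $\tau_1\in J$ define a nonempty open set. Choose one of the points in this set, and write $\sigma=\sigma(\tau)$. Then

$$|\sigma_0|_q=q^e,\qquad |\sigma_i|_q\le q^e\quad(1\le i\le h).$$

It follows that

$$X\longmapsto H\left(\frac{\sigma_i+u_i(X)}{\sigma_0+u_0(X)}-v_i(0)\right)_{i=1}^h$$

maps $\mathbb Z_q^n$ into itself with Lipschitz constant at most $q^{-e}$. Let $X_q$ be its fixed point, and put $\phi_q=\sigma_0+u_0(X_q)$. Then $s(\phi_q,X_q)=\sigma$. By (3), equation (5) is solvable in $\mathbb Z_q^n$ whenever $\phi$ is sufficiently close to $\phi_q$.

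Finally, choose a rational $\phi$ that is close to $\phi_p$ for every $p\in\Pi\cup\{q\}$ and is integral at all other primes. In case (A) use the Chinese remainder theorem. In case (B) the value $\phi=\sigma_0$ already has these properties. At each remaining prime, (3) with $X=0$ gives an integral solution of (5). By the Smith normal form, a rational system of linear equations that is solvable over every $\mathbb Z_p$ is solvable over $\mathbb Z$. This proves the claim. □

Suppose now that (1) holds for all large $t$. Call a function $f(t,x)$, polynomial in $t$ and affine in $x$, *bounded* if it is bounded on $P(t)$ uniformly for large $t$. Equivalently, its linear part annihilates every $r^j(t)$, and every rational function $f(t,\xi^j(t))$ has degree at most zero.

For a linear form $\ell x$ with constant coefficients, these conditions are finitely many homogeneous linear equations in $\ell$ over $\mathbb Q$. We can therefore either find a nonzero bounded integer form, or establish that there is no nonzero bounded form, even with complex coefficients. In the latter case the system is called *reduced*.

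**Lemma 2.** *Let $I$ index the bounded slacks of a reduced system. For every $(\phi,X)\in\mathbb Q\times\mathbb Q^n$ there is $x(t)\in\mathbb Q[t]^n$ with $x(\phi)=X$ such that*

*(i) $s_i(t,x(t))=s_i(\phi,X)$ identically, for $i\in I$;*

*(ii) $s_i(t,x(t))\to+\infty$ as $t\to\infty$, for $i\notin I$.*

**Proof.** Translate $t$ so that $\phi=0$. Let $I^\infty$ consist of those $i$ for which some $A_ir^j$ is nonzero. For $i\notin I^\infty$, put

$$d_i=\max_j\deg s_i(t,\xi^j(t)),\qquad e_i=\max\{d_i-1,0\}.$$

Such an index belongs to $I$ exactly when $d_i\le0$. Let $\bar\xi$ be the average of the $\xi^j$. If $d_i\ge1$, then $s_i(t,\bar\xi(t))$ has degree $d_i$ and a positive leading coefficient.

We claim that some $y\in t\,\mathbb Q[t]^n$ satisfies

$$\deg A_i(X+y-\bar\xi)\le e_i\qquad(i\notin I^\infty). \tag{6}$$

Expand rational functions in descending powers of $t$. Associate with $w\in\mathbb Q(t)^n$ the list of coefficients of $t^k$ in $A_iw$, for $i\notin I^\infty$ and $k>e_i$. If the claim fails, some $\mathbb Q$-linear functional of these lists vanishes for all $w\in t\,\mathbb Q[t]^n$, but not for $w=\bar\xi-X$. We can write this functional as the constant term of $\lambda Aw$, where

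$$\lambda_i(t)=\sum_{k>e_i}\lambda_{ik}t^{-k}\quad(i\notin I^\infty),\qquad \lambda_i=0\quad(i\in I^\infty)$$

are formal series.

The row $\lambda A$ contains no positive powers of $t$, because $A$ has degree at most one. It contains no negative powers, because the functional vanishes on $t\,\mathbb Q[t]^n$. Thus $\lambda A=\ell$ is a constant rational row, and $\ell\ne0$. Now $\ell r^j=0$ for every $j$. Also,

$$\ell\xi^j=\lambda\big(s(t,\xi^j)-s(t,0)\big)$$

has degree at most zero, since $\deg\lambda_i\le-\max\{d_i,1\}$. Hence $\ell x$ is bounded, a contradiction. This proves (6).

Set $x(t)=X+y(t)+t^D\sum_jr^j(t)$, with $D$ a positive integer. For $i\in I$, the polynomial $s_i(t,x(t))$ has degree at most zero by (6), so it equals its value at $t=0$. For $i\notin I\cup I^\infty$, it has the same leading term as $s_i(t,\bar\xi(t))$. For $i\in I^\infty$, it tends to $+\infty$ if $D$ is large enough. □

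**Proof of Theorem 1.** Substitute $\theta=\bar\theta+1/t$ with $t>0$, and form the system

$$t\big(b-(F+\bar\theta G)x\big)-Gx\ge0,\qquad c\cdot x\ge\gamma+1,\qquad 0\le t-x_0\le1.$$

The new integer variable $x_0$ does not affect solvability. Write $s_0=t-x_0$.

If $P(t)$ is empty for large $t$, discard the system. Otherwise, if the system is not reduced, compute a primitive bounded integer form $\ell x$, a bound on it, and a threshold beyond which the bound holds. Branch on its finitely many possible integer values. On each branch, parameterize the corresponding affine lattice with one fewer integer variable, and repeat. This ends with finitely many reduced systems, in each of which $s_0=t-u_0(x)$ is bounded. Beyond a computable integer threshold $t_0>0$, they account for all integer solutions. Put $\varepsilon=1/t_0$.

Consider one of these reduced systems. Among its bounded slacks, choose a maximal family $s_0,\dots,s_h$ that contains $s_0$ and is linearly independent modulo constants, as a family of polynomials in $(t,x)$. We check that this family satisfies the hypotheses of Lemma 1(A).

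Suppose that $\lambda A(\alpha)=0$ for a complex number $\alpha$ and a complex row $\lambda$ indexed by the family. Then

$$\lambda s(t,x)=(t-\alpha)\lambda Vx+\lambda s(t,0).$$

The left side is bounded, so $\lambda Vx$ is bounded, and hence $\lambda V=0$. Now $\lambda s$ is a bounded polynomial in $t$ alone. It is therefore constant, and $\lambda=0$.

Next suppose that $\sum_{i\ge1}\lambda_iV_i=0$. Since $v_0=1$, we can choose $\lambda_0$ so that $\sum_{i\ge0}\lambda_iv_i=0$. Then $\lambda s=-\lambda u(x)$ is bounded, hence constant, and again $\lambda=0$.

Every bounded slack is a rational affine function of $s_0,\dots,s_h$, so the inequalities indexed by $I$ define a rational polyhedron $S$. Lemma 1, with $J=\mathbb R$, decides whether they have a solution $(\phi,X)\in\mathbb Q\times\mathbb Z^n$.

If they have none, this branch is solvable at no real $t$. If they have one, apply Lemma 2, and let $M$ clear the denominators of the Taylor coefficients of $x(t)$ at $\phi$. Then $x(\phi+M\nu)$ is integral and satisfies the whole system for all large $\nu$. On such a branch there are two possibilities. Either $c\cdot x$ is constant on its affine lattice, or the objective slack is not bounded, in which case $c\cdot x(t)\to+\infty$. Assign to the branch that constant or $+\infty$, respectively.

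The largest assigned value, or $\gamma$ if there is none, bounds $z$ on $(\bar\theta,\bar\theta+\varepsilon]$. Every assigned value is the limit of $c\cdot x$ along one of the polynomial families just constructed. This proves both parts. □

## 3. Postoptimal analysis of gains over a range

Call a real number $\theta$ *exceptional* if some set of rows of

$$\begin{pmatrix}F+\theta G\\ c\end{pmatrix}$$

has smaller rank at $\theta$ than it has for an indeterminate parameter. The exceptional points form a finite, computable set of algebraic numbers.

**Theorem 2.** *Let $\theta_1\le\theta_2$ be rational, and suppose that every exceptional point in $[\theta_1,\theta_2]$ is rational. Then one can compute*

$$z^*=\sup\{z(\theta)\mid\theta_1\le\theta\le\theta_2\}\in\mathbb Z\cup\{-\infty,+\infty\}.$$

**Proof.** It suffices to compute $\max\{z^*,\gamma\}$ for a given integer $\gamma$. Indeed, replacing $c$ by $0$ creates no new exceptional points, and taking $\gamma=-1$ then decides feasibility. If a feasible pair $(\theta,x)$ exists, one with rational $\theta$ can be found by enumeration, and we take $\gamma=c\cdot x$.

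Consider the system

$$b-(F+tG)x\ge0,\qquad c\cdot x\ge\gamma+1,$$

with $t=\theta$. At each exceptional point in the range, solve the integer program, and apply Theorem 1 on the sides lying in the range. This disposes of a relative neighborhood of the point.

Cut the remainder by the partition used in (1). Its rational points require one integer program each. Its irrational points may be ignored, because solutions there persist nearby. We are left with finitely many open intervals $J$ on which (1) holds and whose closures contain no exceptional point.

By (2), the $\xi^j(t)$ have a computable bound on such an interval. Let $L$ be the rational subspace spanned by the coefficient vectors of the polynomials $r^j(t)$. Every integer form that vanishes on $L$ has a computable bound on $P(t)$, uniformly for $t\in J$. Consequently all integer solutions lie in finitely many computable cosets of $L\cap\mathbb Z^n$.

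Fix one coset and use lattice coordinates on it. In these coordinates, no nonzero constant row, rational or complex, annihilates all the $r^j(t)$ identically.

Let $I$ index the rows with $A_ir^j=0$ for all $j$. Among them choose slacks $s_1,\dots,s_h$ whose polynomial rows $A_i(t)$ form a basis, over $\mathbb Q$, of the span of these rows. Put $s_0=t$. Every slack indexed by $I$ is then a rational affine function of $s_0,\dots,s_h$.

Let $\lambda$ be a complex row indexed by $1,\dots,h$. If $\lambda A(\alpha)=0$, then $(t-\alpha)\lambda Vr^j(t)=0$ for every $j$, and so $\lambda V=0$. If $\lambda V=0$, then $\lambda Ur^j(t)=0$ for every $j$, so $\lambda U=0$ and hence $\lambda=0$. Lemma 1(B) therefore applies. It decides whether the inequalities indexed by $I$ have an integer solution $X$ at a rational $\phi\in J$.

If they do not, discard the coset. If they do, add to $X$ large positive multiples of $\sum_jr^j(\phi)$ that are integer vectors. This preserves the slacks indexed by $I$ and makes all the others arbitrarily large. If the objective row belongs to $I$, then $c\cdot x$ is constant on the coset. Otherwise the supremum on the coset is $+\infty$.

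The maximum of $\gamma$ and the finitely many values obtained is $\max\{z^*,\gamma\}$. □

The hypothesis of Theorem 2 is connected with a classical difficulty. Roth's theorem [17] states that, for a real algebraic irrational $\alpha$ and any $\mu>2$, there is $\kappa>0$ such that

$$|\alpha-p/q|\ge\kappa q^{-\mu}\qquad\text{for all integers }p\text{ and }q\ge1. \tag{7}$$

Its proof does not provide $\kappa$, and we know of no general algorithm that does.

**Proposition 1.** *Suppose that an algorithm decides, for all data and all closed intervals with rational endpoints, whether $IP(\theta)$ is feasible somewhere in the interval. Then a constant $\kappa$ in (7) can be computed from $\alpha$ and a rational $\mu>2$.*

**Proof.** We may assume $0<\alpha<1$. Write $\mu=k/j$ with $k,j$ positive integers. Let $f(\theta)=\sum_{i=0}^Df_i\theta^i$ be the minimal polynomial of $\alpha$ over $\mathbb Z$, and put $E=\sum_i i|f_i|$. For $0\le\theta\le1$, consider the following constraints on integer variables:

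$$x_0\ge1,\qquad x_{i+1}=\theta x_i\quad(0\le i<k),\qquad y_0=x_0,\qquad y_j\le1+2jE,$$

and, for $0\le l<j$,

$$w_{l0}=y_l,\qquad |\theta w_{li}-w_{l,i+1}|\le1\quad(0\le i<D),\qquad \Big|\sum_if_iw_{li}\Big|+E\le y_{l+1}.$$

The first line forces $\theta$ to be a reduced fraction $p/q$ with $q^k\mid x_0$. In the second, $\sum_if_iw_{li}$ differs from $f(\theta)y_l$ by at most $E$, so $y_{l+1}\ge|f(\theta)|y_l$. Feasibility therefore implies

$$q^k|f(p/q)|^j\le1+2jE.$$

Conversely, suppose that $q^k|f(p/q)|^j\le1$. Take $x_0=q^k$, obtain the $w_{li}$ by rounding, and choose each $y_{l+1}$ as small as allowed. Then $y_{l+1}\le|f(p/q)|y_l+2E$, and all the constraints hold.

Since $\alpha$ is a simple root of $f$, Roth's theorem with an exponent between $2$ and $\mu$ shows that some neighborhood of $\alpha$ contains no feasible $\theta$. The supposed algorithm finds one, by testing shrinking intervals. For $p/q$ in that neighborhood,

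$$q^{-\mu}<|f(p/q)|\le E\,|p/q-\alpha|.$$

Outside it, $|p/q-\alpha|$ has a computable positive lower bound. □

Whether Theorem 2 holds without its rank hypothesis is left open.

## 4. Postoptimal analysis of losses

We now show that Theorems 1 and 2 have no analogues for the lower limit and the infimum.

**Theorem 3.** *There are fixed $m$ and $n$ for which no algorithm distinguishes between the following two cases, given integer data $F,G,b,c$ of that size which satisfy one of them:*

*(i) $z(\theta)=1$ for every real $\theta$;*

*(ii) $z$ takes only the values $0$ and $1$, $z(0)=1$, and $z$ vanishes on a sequence of positive rationals tending to $0$.*

In particular, lower semicontinuity, continuity and differentiability at $0$ are undecidable. Adding the constraint $c\cdot x\ge1$ shows that feasibility for all $\theta\in[0,1]$ is undecidable. The infimum of $z$ over $[0,\varepsilon]$ is not computable even when $(0,\varepsilon]$ contains no exceptional point.

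We reduce from systems of equations

$$L_\nu\big((a_i),(a_ja_i)\big)=0,\qquad \nu=1,\dots,e, \tag{8}$$

in nonnegative integers $a_1,\dots,a_d$. Each $L_\nu$ is an integer affine function of the unknowns and their pairwise products. By the Davis–Putnam–Robinson–Matiyasevich theorem [16], every recursively enumerable set is Diophantine. Apply this to one nonrecursive set, and introduce new unknowns for products. It follows that solvability of (8) is undecidable for certain fixed $d$ and $e$.

Several multiplications will be read from the digits of a single product. This device was used with two integer multipliers by Glivický and Pudlák [9] and by Bogart et al. [1]. Here both multipliers must be extracted from one real number. In addition, the required form of that number must be enforced solely by the *absence* of integer solutions.

**Lemma 3.** *From (8) one can construct a finite family of systems, whose number and dimensions depend only on $d$ and $e$, with the following properties.*

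*(i) If no system in the family is solvable at some $t\ge2$, then (8) has a solution.*

*(ii) If (8) has a solution $a$, and $N\ge2$ is an integer exceeding every $a_i$, then there is a rational $t\in(N,N+1)$ at which no system in the family is solvable.*

**Proof.** Put $k=2d+2$. For $t\ge2$, write $t=N+\delta$ with $N=\lfloor t\rfloor$. All variables below are integers. The first system is

$$g_0=1,\qquad 1\le g_{j+1}\le tg_j\quad(0\le j<k),\qquad \tfrac13\le tg_k-y\le1. \tag{S1}$$

The possible values of $g_k$ in the chain include $1,\dots,N^k$ and do not exceed $t^k$. If (S1) is unsolvable, the fractional part of $g\delta$ lies in $(0,\frac13)$ for $g=1,\dots,N^k$. Induction on $g$ then gives

$$0<\delta N^k<\tfrac13. \tag{9}$$

Conversely, (S1) is unsolvable whenever $0<\delta t^k<\frac13$.

*Multiplication by $N$.* Assume (9). For an integer $g$ with $0\le g\le N^k$, the constraints

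$$0\le tg-g'\le\tfrac12 \tag{10}$$

have the unique solution $g'=Ng$, and then $tg-g'=\delta g$. We may thus write $Ng$ and $\delta g$ in a system. They abbreviate $g'$ and $tg-g'$, where $g'$ is a new variable subject to (10). In particular, $N,N^2,\dots,N^k$ are available. The meaning of these abbreviations when (9) fails is immaterial, because (S1) is then solvable.

The next two systems are

$$4\delta N^k\ge1, \tag{S2}$$

$$4\delta N^k+\delta N^{k-1}\le1. \tag{S3}$$

Call $t\ge2$ *admissible* if

$$\delta=\frac1{4N^k+R}\qquad\text{with}\qquad 0<R<N^{k-1}.$$

For admissible $t$ we have $\delta t^k<\frac14(1+\delta/N)^k<\frac13$. Hence (S1), (S2) and (S3) are all unsolvable exactly when $t$ is admissible. The remaining systems need only be analyzed at admissible $t$.

*Multiplication by $R$.* Let $0\le y\le N$. By $k$ uses of (10), obtain $Y=yN^k$. Then

$$4tY=4NY+y-\delta yR,\qquad 0\le\delta yR<\tfrac14.$$

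Consequently the constraints $0\le y'-4tY\le\frac12$ determine $y'$ uniquely, and the expression $y'-4tY$ equals $\delta yR$.

Put $B=N^2$. Let $\operatorname{Mul}(y;w_0,\dots,w_d)$ denote the constraints

$$0\le y\le N,\qquad 0\le w_i\le B-1,\qquad W=\sum_{i=0}^dw_iB^i,\qquad \delta W\le\delta yR\le\delta W+\delta.$$

Here $W$ is formed by Horner's rule, using (10). Every intermediate value lies in $[0,N^k)$, so the abbreviations are valid. The last condition says that $W\le yR\le W+1$. Since $yR<N^k=B^{d+1}$, the base-$B$ digits of $\lfloor yR\rfloor$ give a solution. It is the only solution unless $yR$ is a positive integer.

The family is completed by the following systems. For each $i=0,\dots,d$, take

$$\operatorname{Mul}(1;a_0,\dots,a_d),\qquad a_i\ge N. \tag{S4}$$

For each $\nu$ and each choice of sign, take

$$\operatorname{Mul}(1;a_0,\dots,a_d),\qquad \operatorname{Mul}(a_j;w_{j0},\dots,w_{jd})\quad(1\le j\le d),\qquad \pm L_\nu\big((a_i),(w_{ji})\big)\ge1, \tag{S5}$$

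where only indices $i,j\ge1$ occur in $L_\nu$.

To prove (i), suppose that no system is solvable at $t\ge2$. Then $t$ is admissible. Let $a_0,\dots,a_d$ be the base-$B$ digits of $\lfloor R\rfloor$. They are less than $N$, since every system (S4) is unsolvable. Thus

$$R=\sum_{i=1}^da_iB^i+\rho,\qquad 0\le\rho<N.$$

We have $a_ja_i<B$ and $a_j\rho<B$. The $i$th digit of $\lfloor a_jR\rfloor$ is therefore $a_ja_i$ for $i\ge1$. Since every system (S5) is unsolvable, (8) holds.

To prove (ii), take

$$R=\sum_{i=1}^da_iB^i+\frac1N,\qquad t=N+\frac1{4N^k+R}.$$

Then $0<R<N^{2d+1}$, so $t$ is admissible. For $1\le y<N$, the number $yR$ is not an integer. Hence $\operatorname{Mul}(1;\cdot)$ has only the solution $(0,a_1,\dots,a_d)$, and $\operatorname{Mul}(a_j;\cdot)$ has only the solution $(0,a_ja_1,\dots,a_ja_d)$. All systems (S4) and (S5) are therefore unsolvable. □

**Proof of Theorem 3.** We combine the systems of Lemma 3 by the usual homogenization of a disjunction. Give the $j$th system its own variables $x^j$ and a zero-one variable $\lambda_j$. Multiply the constant terms of all its functions $u_i,v_i$ by $\lambda_j$, and write its inequalities as

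$$v_i(x^j,\lambda_j)-\theta u_i(x^j,\lambda_j)\ge0.$$

If $\lambda_j=0$, these are satisfied by $x^j=0$. If $\lambda_j=1$ and $\theta>0$, they are equivalent to the original system at $t=1/\theta$.

Add zero-one variables $\lambda'$ and $\lambda''$ with

$$\theta\lambda'\le0,\qquad(1-2\theta)\lambda''\le0.$$

Maximize $\lambda'+\lambda''+\sum_j\lambda_j$, subject to this sum being at most one. After denominators are cleared, we have a program $IP(\theta)$ of fixed size.

Its value is always $0$ or $1$, and is $1$ for $\theta\le0$ and for $\theta\ge\frac12$. For $0<\theta<\frac12$, its value is $1$ exactly when some system is solvable at $1/\theta$. By Lemma 3, case (i) occurs if (8) has no solution, and case (ii) occurs otherwise. □

These programs have $z(1/N)=1$ for every positive integer $N$. Their losses therefore cannot be detected by the theory of an integer parameter.

Explicit bounds on the variables restore decidability. Even then, a parameter in the matrix is harder than one in the right-hand side, unless P = NP.

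**Corollary 1.** *For certain fixed $m$ and $n$, the following problem is coNP-complete. Given $IP(\theta)$, including bounds $|x_j|\le T$ with $T$ written in binary, and a closed interval with rational endpoints, decide whether $IP(\theta)$ is feasible throughout the interval.*

**Proof.** The feasible values of $\theta$ form a finite union of closed intervals whose finite endpoints have polynomial encoding length. If an infeasible value exists in the given interval, then a rational one of polynomial length exists. Lenstra's algorithm [13] verifies infeasibility there in polynomial time, since $n$ is fixed. Thus the problem is in coNP.

Manders and Adleman [14] proved that it is NP-complete to decide, for positive integers $\alpha,\beta,\gamma$, whether $\alpha a_1^2+\beta a_2=\gamma$ has a solution in natural numbers. Apply the preceding construction to this equation, with $d=2$ and $k=6$, and require the objective to equal one. Put $N=\gamma+1$, and take the interval $[1/(N+1),1/N]$ and the bound $T=5(N+1)^{k+2}$.

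If the equation has a solution, Lemma 3(ii) gives an infeasible $\theta$ in the interval. If it has none, the proof of Lemma 3(i) provides a solvable system at every $t\in[N,N+1]$. All the variables used there, including the auxiliary ones, have absolute value at most $T$. The bounded program is then feasible throughout the interval. □
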